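# SPARSE RECOVERY WITH A SHORT LIST OF ARBITRARY BASES

Claude

*Autonomous unpublished manuscript*

**Abstract:** A vector $X\in\mathbb R^m$ with $p\ge2$ nonzero components is to be recovered from $b=AX$ by $\ell_1$ minimization. A single matrix that works for all such vectors needs of the order of $p\log(em/p)$ rows. We ask what changes when $A$ is taken from a fixed list of $J$ matrices. For $2\le J\le p$, the answer is of the order of $p+p\log(em/p)/\log J$. That many rows suffice for every $p$-sparse vector to be recovered by a majority of a suitable list, and they are needed for every such vector to be recovered by even one member. More generally, we find the least number of rows over all real matrices, up to absolute constants, for every $m\ge p\ge2$, every $J$ and every admitted proportion $\varepsilon\le1/2$ of failures. The constructions are probabilistic.

**Keywords:** Sparse representations, linear programming, random bits, failure probability, centrally symmetric polytopes.

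## 1. INTRODUCTION

Let $A$ be a real $(n,m)$ matrix and let $b=AX$, where $X$ has $p$ nonzero components. One tries to retrieve $X$ by solving

$$\min_Y\ \|Y\|_1\qquad\text{subject to:}\quad AY=b.\tag{LP}$$

Success depends on $X$ only through its signs. We call a vector of $\{-1,0,1\}^m$ with $p$ nonzero components a *pattern*. We say that $A$ *recovers* $s$ if every $X$ with $\operatorname{sign}X=s$ is the unique solution of (LP). Logarithms are natural, and

$$L=\log(em/p).$$

For arbitrary unit columns with coherence $M$, all patterns are recovered when $p<\frac12(1+1/M)$ (Fuchs, 2003). Random matrices recover all patterns with $O(pL)$ rows (Candès, 2005). For $p\ge2$, no matrix improves on this order (Linial, 2006), (Foucart, 2010).

With independent Gaussian entries, asking for less changes only the constant. At high redundancy, about $2e\,pL$ rows are needed to recover all patterns and about $2pL$ to recover most of them (Donoho, 2009). A fixed number of such matrices therefore still needs about $2pL$ rows each.

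For arbitrary matrices, the published bounds on the proportion of lost patterns come from face counts of centrally symmetric polytopes. As $m\to\infty$, at least about $2^{-n}$ of the patterns are lost (Barvinok, 2008). With $p^{1+o(1)}$ rows, the loss can be made polynomially small in $p$ (Barvinok, 2013). The gap between such bounds is discussed in (Novik, 2017).

We consider a question that contains all of these. For $J\ge1$ and $0\le\varepsilon\le1/2$, let $n^*=n^*(m,p,J,\varepsilon)$ be the least $n$ with the following property:

> There are $J$ real $(n,m)$ matrices such that the proportion of patterns recovered by none of them is at most $\varepsilon$.

Only one matrix of the list is applied to $X$, and the decoder knows which one. Put

$$\Lambda=\min\{\log(1/\varepsilon),\,pL\},\qquad \lambda=\frac{\Lambda}{J},\qquad R=\frac{pL}{\lambda}.$$

Then $R\ge J$, with equality when $\varepsilon=0$.

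**Theorem 1.** *There is an absolute constant $C$ such that, for all $m\ge p\ge2$, $J\ge1$ and $0\le\varepsilon\le1/2$,*

$$\frac{\Phi}{601}\le n^*\le C\,\Phi,\qquad \Phi=p+\frac{p\,\min\{L,\lambda\}}{\log\big(2\min\{R,p\}\big)}.\tag{1}$$

*The upper bound is attained by $J$ column permutations of one matrix with unit columns. For all but a proportion $\varepsilon$ of the sets $S$ of size $p$, more than half of these matrices recover every vector supported in $S$.*

*If $\varepsilon=0$ and $J\le p$, the recovery is also stable. For every $X\in\mathbb R^m$, more than half of the matrices are such that all solutions $X^*$ of (LP) satisfy*

$$\|X^*-X\|_1\le C J^{1/3}\min_{|S|=p}\|X_{S^c}\|_1.\tag{2}$$

Two special cases show what (1) means.

$\diamond$ *All vectors, several matrices.* For $\varepsilon=0$ and $J\le p$,

$$n^*\asymp p+\frac{p\log(em/p)}{\log(2J)}.\tag{3}$$

The matrix may be selected by $\log_2J$ random bits, independent of $X$. The term $pL$ is then divided by the number of bits. In particular, for large $p$ and $m/p$, a bounded number of bits saves any prescribed constant factor. An encoder that sees $X$ before choosing the matrix gains only a further constant factor.

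$\diamond$ *One matrix, very few failures.* For $J=1$ and $e^{-pL}\le\varepsilon\le e^{-L}$,

$$n^*\asymp p+\frac{pL}{\log\big(2pL/\log(1/\varepsilon)\big)}.\tag{4}$$

Suppose for instance that $m$ is polynomial in $p$. For fixed $0<\eta<1$, a failure rate $\exp(-p^{1-\eta})$ then costs $O(p)$ rows. A failure rate $e^{-p}$ costs of the order of $pL/\log(2L)$ rows.

At $R=1$, (1) is the classical bound. For $R>p$ and $\varepsilon\ge e^{-pL}$, it no longer depends on $m$, which is the regime of the face counts quoted above. Our main interest is the range in between. Inside it, the constants can be located within a factor of two.

**Theorem 2.** *Along any sequence of parameters with $R\to\infty$, $R/p\to0$ and $L/\log R\to\infty$,*

$$(2-o(1))\frac{pL}{\log R}\le n^*\le(4+o(1))\frac{pL}{\log R}.$$

The construction starts from two remarks in (Fuchs, 2003). One separates *resolution*, the closeness of the active columns to each other, from *precision*, the closeness of arbitrary columns. The other observes that (LP) may use any separating vector, whereas exact support recovery by the quadratic program uses the one of least norm. We build a dictionary whose number of rows is governed by resolution alone.

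Several other ideas are borrowed.

- Separating functions with a vanishing gradient at the active points come from (Candès, 2014).
- The use of Gaussian widths follows (Rudelson, 2008) and (Chandrasekaran, 2012).
- The passage to a short list is the sampling argument of (Newman, 1991).
- The lower bound refines the volume argument of (Danzer, 1962) and (Linial, 2006).

An expression of the same shape as (3), with an approximation factor in place of $J$ and with unrestricted decoders, appears in (Price, 2012).

Sections 2 to 5 prove the upper bound in Theorem 1, and Section 6 proves the lower bound. Section 7 proves Theorem 2. The known results we use, labelled (A1) to (A5), are stated in the appendix.

## 2. THE CRITERION

Let $X$ have support $S$, of any size, and let $s=\operatorname{sign}X$. For small $\eta>0$,

$$\|X-\eta v\|_1-\|X\|_1=\eta\,(\|v_{S^c}\|_1-s^Tv).$$

By convexity, $X$ is the unique solution of (LP) if and only if

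$$s^Tv<\|v_{S^c}\|_1\qquad\text{for all } v\in\ker A\setminus\{0\}.\tag{5}$$

Condition (5) forces the active columns to be independent, so $n^*\ge p$. It remains true when components of $s$ are replaced by zeros. Hence *a failure persists when further nonzero components are added*.

For $0<\gamma\le1$, we say that $A$ has *margin $\gamma$ on $S$* if

$$\|v_S\|_1\le(1-\gamma)\|v_{S^c}\|_1\qquad\text{for all }v\in\ker A.$$

This implies

$$\|v_{S^c}\|_1-\|v_S\|_1\ge\tfrac\gamma2\|v\|_1\qquad\text{for all }v\in\ker A.\tag{6}$$

Now let $X$ be arbitrary, let $X^*$ solve (LP), and put $v=X^*-X$. Since $\|X+v\|_1\le\|X\|_1$, the left side of (6) is at most $2\|X_{S^c}\|_1$. Therefore

$$\|X^*-X\|_1\le\frac4\gamma\|X_{S^c}\|_1.\tag{7}$$

Let $\varepsilon_\gamma(A)$ be the proportion of the sets of $p$ columns on which $A$ does not have margin $\gamma$. Adding rows, or deleting columns outside $S$, preserves a margin on $S$. This allows three operations.

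$\diamond$ *Deletion.* If $A$ has more than $m$ columns, keep $m$ of them at random. On average, $\varepsilon_\gamma$ does not increase.

$\diamond$ *Stacking.* Stack $q$ copies of $A$ with independent uniform column permutations. On average, the result has $\varepsilon_\gamma$ at most $\varepsilon_\gamma(A)^q$.

$\diamond$ *Normalization.* Multiply $A$ by a small positive number, then append one row that brings every column to unit norm.

**Lemma 1.** *Suppose that a matrix with $n$ rows and at least $m$ columns has $\varepsilon_\gamma\le\frac14e^{-4\lambda}$. Then there are $J$ column permutations of an $(n+1,m)$ matrix with unit columns such that, on all but a proportion $\varepsilon$ of the sets of size $p$, more than half of them have margin $\gamma$.*

*Proof.* Delete columns and normalize. Then draw $J$ independent uniform permutations. For a fixed $S$, the probability that at least half of them lack the margin is at most

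$$2^J\big(\tfrac14e^{-4\lambda}\big)^{J/2}=e^{-2\Lambda}.$$

For some choice of permutations, the proportion of such sets is thus at most $e^{-2\Lambda}$. If $\Lambda=\log(1/\varepsilon)$, this is at most $\varepsilon$. If $\Lambda=pL$, there is no such set, because $\binom mp\le e^{pL}$. $\square$

It remains to build one matrix with a very small $\varepsilon_\gamma$.

## 3. THE DICTIONARY

We write $|\cdot|$ for the Euclidean norm of a vector. Fix integers $D\ge42$ and $\ell\ge1$, and put $\theta=1/8$. By (A1), the unit ball of $\mathbb R^D$ contains a set $\mathcal C$ of $2^D$ points at mutual distances at least $1/2$.

The columns are indexed by the *leaves*

$$\omega=(\omega_0,\omega_1,\dots,\omega_\ell)\in\{1,\dots,p2^D\}\times\mathcal C^\ell.$$

The prefix $\omega|j=(\omega_0,\dots,\omega_j)$ is the *node of level $j$* above $\omega$. There are $p2^{D(j+1)}$ nodes of level $j$, and $m_0=p2^{D(\ell+1)}$ leaves.

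The position of $\omega$ within its node of level $j$ is

$$\xi_j(\omega)=\frac12\sum_{i=j+1}^{\ell}\theta^{\,i-j-1}\omega_i,\qquad|\xi_j(\omega)|\le\frac47.$$

Suppose that two distinct leaves agree up to level $k$ and no further. Then

$$\xi_i(\omega')-\xi_i(\omega)=\theta^{k-i}\big(\xi_k(\omega')-\xi_k(\omega)\big)\qquad(i\le k),\tag{8}$$

$$|\xi_k(\omega')-\xi_k(\omega)|\ge\tfrac12\big(\tfrac12-\tfrac27\big)>\tfrac1{10}.\tag{9}$$

Let $\mathcal H$ be the Euclidean space of families $h=(h_u)$, with one vector $h_u=(h_u^0,h_u^1,h_u^2)\in\mathbb R\times\mathbb R^D\times\mathbb R$ for each node $u$. We identify $h_u$ with the polynomial

$$h_u[\xi]=h_u^0+(h_u^1)^T\xi+h_u^2|\xi|^2.$$

On the unit ball, this polynomial is bounded by $2|h_u|$ and its gradient by $3|h_u|$. Define $W:\mathbb R^{m_0}\to\mathcal H$ through its transpose:

$$(W^Th)(\omega)=\sum_{j=0}^{\ell}\theta^{3j}\,h_{\omega|j}[\xi_j(\omega)].\tag{10}$$

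The constant terms at level $\ell$ make $W^T$ surjective, so $W$ is injective. The dictionary is $A=GW$, where $G$ has independent standard Gaussian entries.

For a set $S$ of leaves and $\omega\in S$, let $j(\omega)$ be the first level at which the node above $\omega$ lies above no other element of $S$. The *resolution cost* of $S$ is

$$\mathcal E(S)=\sum_{\omega\in S}2^{18j(\omega)}.$$

**Proposition 1.** *For some $G$ with $22000\,Dp$ rows, the matrix $GW$ has margin $\gamma_\ell=2^{-6\ell}/20$ on every set $S$ with $\mathcal E(S)\le3p$.*

The depth $\ell$ fixes the precision. It affects the margin but not the number of rows.

## 4. THE SEPARABILITY CONDITION

To prove Proposition 1, we show that a perturbation of controlled size can be corrected into a separating function, at a cost governed by $\mathcal E(S)$.

**Lemma 2.** *Let $g\in\mathcal H$ satisfy $|g_u|\le2^j$ at every node $u$ of level $j$, for all $j$. Let $S$ be a set of leaves with signs $s_\omega=\pm1$. There is $h\in\mathcal H$ with $|h|^2\le420\,\mathcal E(S)$ such that $f=W^T(g+h)$ satisfies*

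$$f(\omega)=10s_\omega\quad(\omega\in S),\qquad|f(\omega)|\le10(1-\gamma_\ell)\quad(\omega\notin S).$$

*Proof.* Put $y=W^Tg$. At every leaf, $|y(\omega)|\le2\sum_j(2\theta^3)^j\le3$.

Fix $\omega\in S$ and write $j=j(\omega)$, $u=\omega|j$ and $\xi^0=\xi_j(\omega)$. Define

$$\beta=\sum_{i=0}^{\ell}\theta^{2i+j}\,\nabla g_{\omega|i}[\xi_i(\omega)],\qquad|\beta|\le3\sum_i(2\theta^2)^i\le4.$$

Let $\omega'\ne\omega$ lie below $u$, and put $\Delta=\xi_j(\omega')-\xi^0$. We claim that

$$|y(\omega')-y(\omega)-\beta^T\Delta|\le5|\Delta|^2.\tag{11}$$

Let $k$ be the last level at which $\omega$ and $\omega'$ agree, so that $j\le k<\ell$. By (8), the displacement at a level $i\le k$ is $\theta^{j-i}\Delta$. By (8) and (9), $|\Delta|\ge\theta^{k-j}/10$, whence

$$\theta^{k+1}\le\tfrac54|\Delta|.\tag{12}$$

There are three contributions to (11).

- At the levels $i\le k$, the linear terms cancel. The quadratic terms contribute at most $\sum_i\theta^{3i}2^i\theta^{2(j-i)}|\Delta|^2\le\frac43|\Delta|^2$.
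- The terms of $y(\omega')-y(\omega)$ with $i>k$ contribute at most $4\sum_{i>k}\theta^{3i}2^i\le\frac43\theta^{2k+2}\le\frac{25}{12}|\Delta|^2$.
- The terms of $\beta^T\Delta$ with $i>k$ contribute at most $3|\Delta|\sum_{i>k}\theta^{2i}2^i\le\theta^{k+1}|\Delta|\le\frac54|\Delta|^2$.

The three constants add up to less than 5, which proves (11).

Now define $h_u$ by

$$\theta^{3j}h_u[\xi]=s_\omega\big(10-6|\xi-\xi^0|^2\big)-y(\omega)-\beta^T(\xi-\xi^0).$$

On the right, the constant, linear and quadratic coefficients have norms at most 16, 11 and 6. Hence $|h_u|^2\le420\cdot2^{18j}$.

Do this for every $\omega\in S$, and set $h_u=0$ at all other nodes. Each selected node lies above exactly one element of $S$. The selected nodes therefore lie above disjoint sets of leaves, and the corrections do not interfere.

We obtain $f(\omega)=10s_\omega$ on $S$. For $\omega'$ as above, (11) gives

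$$10-11|\Delta|^2\le s_\omega f(\omega')\le10-|\Delta|^2.$$

The left side is at least $-5$, because $|\Delta|\le8/7$. By (12), $|\Delta|^2\ge\theta^{2\ell}/2=10\gamma_\ell$. At a leaf below no selected node, $|f|=|y|\le3$. $\square$

*Proof of Proposition 1.* Consider the nonzero vectors $v$ such that

$$\|v_S\|_1\ge(1-\gamma_\ell)\|v_{S^c}\|_1$$

for some $S$ with $\mathcal E(S)\le3p$. Let $\mathcal K$ be the closed set of the corresponding unit vectors $Wv/|Wv|$. It suffices to find $G$ whose kernel misses $\mathcal K$.

Take such $v$ and $S$, and any $g$ as in Lemma 2. Choose the signs so that $s_\omega v_\omega=-|v_\omega|$ on $S$. Then

$$(g+h)^TWv=f^Tv\le-10\|v_S\|_1+10(1-\gamma_\ell)\|v_{S^c}\|_1\le0.$$

Since $|h|^2\le1260p$, it follows that

$$\sup_{z\in\mathcal K}g^Tz\le36\sqrt p.\tag{13}$$

Let $\Gamma$ be a standard Gaussian vector of $\mathcal H$. At each node of level $j$, project $\Gamma_u$ onto the ball of radius $4\sqrt D\,2^j$. This gives $\Gamma=4\sqrt D\,g+r$, with $g$ as in Lemma 2. Applying (A2) with $x=2\sqrt D\,2^j$, we get

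$$\mathbb E|r|^2\le\sum_{j\ge0}p2^{D(j+1)}\cdot2e^{-2D4^j}\le p.$$

By (13), the Gaussian width of $\mathcal K$ is at most $144\sqrt{Dp}+\sqrt p\le145\sqrt{Dp}$. For $n=22000Dp$ one has $\sqrt{n-1}>148\sqrt{Dp}$, and (A3) provides $G$. $\square$

## 5. THE RESOLUTION CONDITION

We now bound the proportion of supports with $\mathcal E>3p$. For later use, we allow each leaf to carry the same number $N\ge1$ of columns. In the dictionary above, $N=1$.

Draw $p$ distinct columns uniformly, one after the other. Let $\bar S$ be the set of leaves that are hit. Let $Z_j$ count the draws that fall below a node of level $j$ already hit. Given the past, each draw does so with probability at most $2^{-D(j+1)}$. For an integer $a\ge1$, therefore,

$$\mathbb P(Z_j\ge a)\le\binom pa2^{-D(j+1)a}\le\Big(\frac{ep}{a}\,2^{-D(j+1)}\Big)^a.\tag{14}$$

**Lemma 3.** *One has $\mathbb P(\mathcal E(\bar S)>3p)\le2^{-D\mu/4}$, where*

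$$\mu=\max\Big\{1,\ p\,\ell\,2^{-19\ell},\ \frac{\log_2(2p)}{38}\Big\}.$$

*Proof.* At most $2Z_j$ leaves of $\bar S$ share their node of level $j$ with another one. Hence

$$\mathcal E(\bar S)\le p+2\sum_{j=1}^{\ell}2^{18j}Z_{j-1}.$$

Put $a_j=\lceil p2^{-19j}\rceil$. If $Z_{j-1}<a_j$ for all $j$, then $Z_{j-1}<p2^{-19j}$ and $\mathcal E(\bar S)\le3p$. Since $D\ge42$, (14) gives

$$\mathbb P(Z_{j-1}\ge a_j)\le\big(e\,2^{19j-Dj}\big)^{a_j}\le2^{-Dja_j/2}.$$

We check that $ja_j\ge\mu$ for $1\le j\le\ell$. The first term in $\mu$ is clear, and the second follows because $j2^{-19j}$ decreases. For the third, either $j\ge\log_2(2p)/38$, or $2^{19j}<\sqrt{2p}$. In the latter case, $a_j>\sqrt{p/2}\ge\log_2(2p)/38$.

The sum of the probabilities is thus at most $2^{-D\mu/4}\sum_{j\ge1}2^{-Dj/4}\le2^{-D\mu/4}$. $\square$

*Proof of the upper bound in Theorem 1.* We choose $D$ and $\ell$ according to the size of $R$.

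- If $R\le p$, that is $\lambda\ge L$, take
$$\ell=\Big\lceil\frac{\log_2(2R)}{19}\Big\rceil,\qquad D=\max\Big\{42,\Big\lceil\frac{L}{\ell\log2}\Big\rceil\Big\}.$$
Then $m_0\ge pe^L\ge m$ and $2^{19\ell}\le2^{20}R$. Hence $\frac14D\mu\log2\ge2^{-22}pL/R=2^{-22}\lambda$.

- If $R>p$, take $D=\max\{42,\lceil\lambda/\log(2p)\rceil\}$, and take $\ell$ large enough that $m_0\ge m$. Then $\frac14D\mu\log2\ge\lambda/152$.

In both cases $Dp=O(\Phi)$. By Proposition 1 and Lemma 3,

$$\varepsilon_{\gamma_\ell}(GW)\le\min\{\tfrac12,\ \exp(-2^{-22}\lambda)\}.$$

Stacking $2^{24}+2$ permuted copies brings this proportion down to at most $\frac14e^{-4\lambda}$. Lemma 1 then gives the required list.

If $\varepsilon=0$ and $J\le p$, we are in the first case with $R=J$. Then $1/\gamma_\ell\le20(2^{20}J)^{6/19}=O(J^{1/3})$, and (2) follows from (7). $\square$

## 6. THE NECESSARY CONDITION

From now on the matrices are arbitrary. The idea is that a few added components can make a typical support fail for a given matrix. The typical part is shared by all the matrices, so only the added components have to be counted $J$ times.

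We write $1_U$ for the indicator vector of a set $U$.

**Lemma 4.** *Let $A$ have $n$ rows and let $1\le t\le k\le m$. The sets of $k$ columns can be partitioned into at most $(1+4k/t)^n$ classes with the following property. If $U$ and $U'$ are in the same class, and $T\subset U'\setminus U$ has $t$ elements, then $A$ does not recover $1_U-1_T$.*

*Proof.* The optimal value of (LP) defines a norm $\|b\|_A$ on the range of $A$. The points $A1_U$ lie in its ball of radius $k$. Take a maximal $(t/2)$-separated subset of this ball, and classify the sets $U$ by a point of it nearest to $A1_U$. The number of classes is bounded by (A1).

Within a class, $\|A(1_U-1_{U'})\|_A\le t$. Therefore

$$\|A(1_U-1_T)\|_A\le t+\|A1_{U'\setminus T}\|_A\le k<\|1_U-1_T\|_1.\qquad\square$$

We need two simple observations.

First, let $U$ be a uniform set of $k$ columns, and let $V$ be a uniform set of $p-k$ other columns. Multiplying $1_U-1_V$ by independent uniform signs gives a uniform pattern. Given a list that achieves $\varepsilon$, we may thus change the signs of some columns, in all matrices at once, so that

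$$\mathbb P(\text{no matrix recovers }1_U-1_V)\le\varepsilon\le e^{-\Lambda}.\tag{15}$$

Second, suppose we have $q$ partitions of the sets of size $k$, the $i$-th with at most $Q_i$ classes. Call $U$ *typical* if, for each $i$, its class contains a proportion at least $1/(2qQ_i)$ of all these sets. By a union bound, at least half of the sets are typical.

*Proof of the lower bound in Theorem 1.* We know that $n\ge p$. It suffices to rule out

$$n<\frac{p\min\{L,\lambda\}}{600\log(2\min\{R,p\})}.\tag{16}$$

Assume (16). It forces $L>400$ and $\Lambda\ge\lambda>400$. Put $k=\lfloor p/2\rfloor\ge p/3$.

**First case: $R\le p/8$.** Take $t=\lfloor p/(4R)\rfloor$, so that $p/(8R)\le t\le k/2$. Apply Lemma 4 to each of the $J$ matrices. Since $J\le R$,

$$2J(1+4k/t)^n\le2R(1+16R)^n\le(2R)^{6n}\le e^{pL/100}.$$

Each class of a typical $U$ thus has proportion at least $e^{-pL/100}$.

A set $U'$ with $|U'\setminus U|<t$ shares at least $k/2$ elements with $U$. The proportion of such sets is at most

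$$2^k(k/m)^{k/2}\le(2p/m)^{p/6}\le e^{-pL/12}.$$

Each class of a typical $U$ therefore contains some $U'$ with $|U'\setminus U|\ge t$. By Lemma 4, for each $i$ there is a set $T_i$ of size $t$, disjoint from $U$, such that the $i$-th matrix fails on $1_U-1_{T_i}$.

The union $T$ of these sets satisfies

$$|T|\le Jt\le\frac{\Lambda}{4L}\le\frac p4.$$

If $V\supset T$, all the matrices fail on $1_U-1_V$. Given $U$, this event has probability at least

$$\Big(\frac p{4m}\Big)^{|T|}\ge e^{-2L|T|}\ge e^{-\Lambda/2}.$$

The probability in (15) is thus at least $\frac12e^{-\Lambda/2}>e^{-\Lambda}$, a contradiction.

**Second case: $R>p/8$.** Here one added component will defeat a whole batch of matrices. Put

$$\kappa=9\,\frac np\log(2p).$$

We have $\log(2p)\le4\log(2\min\{R,p\})$, so (16) gives

$$2<\kappa<\tfrac1{16}\min\{L,\lambda\}.$$

Split the list into as few batches as possible, each with at most $\lfloor L/(4\kappa)\rfloor$ matrices. Let their sizes be $J_1,\dots,J_q$. Then

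$$q\le\lceil8\kappa J/L\rceil\le\lceil\Lambda/(2L)\rceil\le\lceil p/2\rceil=p-k.$$

For the $i$-th batch, take the common refinement of the partitions of Lemma 4 with $t=1$. It has at most $(2p)^{2nJ_i}$ classes. The class of a typical $U$ has proportion at least $(2p)^{-3nJ_i}$.

Let $F_i$ be the union of the sets in that class. The proportion of sets of size $k$ contained in $F_i$ is at most $(|F_i|/m)^k$. Hence

$$|F_i|\ge m\,e^{-\kappa J_i}\ge m\,e^{-L/4}\ge2p.$$

By Lemma 4, the whole batch fails on $1_U-1_V$ as soon as $V$ meets $F_i$.

Draw the elements of $V$ one at a time. Given $U$ and the earlier draws, the $i$-th element falls in $F_i$ with probability at least $(|F_i|-p)/m\ge\frac12e^{-\kappa J_i}$. Since $q\le J$, the probability in (15) is at least

$$2^{-q-1}e^{-\kappa J}\ge e^{-2\kappa J}\ge e^{-\Lambda/8}.$$

This is again a contradiction, and Theorem 1 is proved. $\square$

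## 7. THE SPECIAL CASE OF HIGH REDUNDANCY

We now prove Theorem 2. Put $d=L/\log R$. The hypotheses give $d\to\infty$, $\lambda\to\infty$ and $\lambda=o(pd)$.

Fix $0<\eta<1/100$. The estimates below hold far enough along the sequence, and we let $\eta\to0$ at the end.

**The lower bound.** Take $k=p-\lceil\eta p\rceil$ and $t=\lfloor\eta p/(2R)\rfloor$. Note that $t\to\infty$ and $t=o(p)$.

We first reduce the number of classes in Lemma 4. Apply (A5), with $\delta=t/(2k)$, to the ball of radius $k$ of $\|\cdot\|_A$. Classify the sets $U$ by a body of the covering that contains $A1_U$. There are at most $C_0^n(2k/t)^{n/2}$ classes.

If two points $x,x'$ lie in a centrally symmetric convex body, then $\frac32x-\frac12x'$ lies in its twofold dilation about its centre. For $U,U'$ in the same class, this gives

$$\|A(\tfrac321_U-\tfrac121_{U'})\|_A\le k+\tfrac t2.$$

If $T\subset U'\setminus U$ has $t$ elements, then

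$$\|A(\tfrac321_U-\tfrac121_T)\|_A\le k+\tfrac t2+\tfrac{k-t}2<\|\tfrac321_U-\tfrac121_T\|_1.$$

These classes thus have the property stated in Lemma 4.

Suppose that $n\le(2-4\eta)pd$. Each of the $J$ classes of a typical $U$ then has proportion at least

$$\exp\big(-(1-2\eta+o(1))\,pL\big).$$

The sets $U'$ with $|U'\setminus U|<t$ have proportion at most

$$2^k(k/m)^{k-t}\le\exp\big(-(1-\eta-o(1))\,pL\big),$$

which is smaller. As in the first case of Section 6, there is a set $T$, disjoint from $U$, such that all matrices fail when $V\supset T$. Its size is at most $Jt\le\eta\Lambda/(2L)\le\eta p/2$.

Given $U$, the event $V\supset T$ has probability at least $(\eta p/(2m))^{|T|}\ge e^{-\eta\Lambda}$. Since $\frac12e^{-\eta\Lambda}>e^{-\Lambda}$, this contradicts (15).

**The upper bound.** Take the tree of Section 3 with

$$D=\lceil\eta d\rceil,\qquad\ell=\lceil\eta\log_2R\rceil.$$

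Then $\gamma_\ell\ge R^{-7\eta}$ and $\log(m_0/p)=(1+o(1))\eta^2L$. Put

$$\rho=R^{-1/4+5\eta},\qquad D'=1+\lceil L/\log(1/\rho)\rceil=(4+O(\eta))\,d.$$

There are $N=\lceil e^L\rceil$ unit vectors $c\in\mathbb R^{D'}$ at mutual distances at least $\rho$. To obtain them, apply (A1) in the unit ball of $\mathbb R^{D'-1}$ and lift the points to a hemisphere.

The columns are now the pairs $(\omega,c)$, and there are $m'=m_0N\ge m$ of them. For $v\in\mathbb R^{m'}$, set

$$z_\omega=\sum_cv_{\omega,c},\qquad y_\omega=\sum_cv_{\omega,c}\,c.$$

The matrix has three groups of rows.

- The matrix of Proposition 1 is applied to $z$.
- A standard Gaussian matrix $G'$ with $\lceil(1+\eta)pD'\rceil$ rows is applied to $y=(y_\omega)$.
- The matrix of (A4), with $\lceil\eta pd\rceil$ rows, is applied to $v$.

The total is $(4+O(\eta))pd$ rows.

Let $S$ be a uniform set of $p$ columns, and let $\bar S$ be the set of its leaves. Keep one element of $S$ in each of these leaves. Call the resulting set $S'$, and put $T=S\setminus S'$.

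Say that an event is *rare* if its probability is at most $e^{-K\lambda}$ with $K\to\infty$. We show that each of the following properties holds outside a rare event:

$$\mathcal E(\bar S)\le3p,\qquad|T|\le\frac{p\log R}{R},\tag{17}$$

$$\sum_{\omega\in\bar S}|y_\omega|\le R^\eta\sum_{\omega\notin\bar S}|y_\omega|\qquad\text{for all }y\in\ker G'.\tag{18}$$

For the first property, Lemma 3 gives an exponent of order at least $pLR^{-19\eta}=\lambda R^{1-19\eta}$. For the second, $|T|=Z_\ell$. Hence (14) gives an exponent at least

$$\frac{p\log R}R\big(\eta^2L-\log(eR)\big)\ge\tfrac12\eta^2\lambda\log R.$$

For (18), fix $\bar S$ and consider the unit vectors $y$ that satisfy the reverse inequality, equality included. They have $\sum_{\omega\notin\bar S}|y_\omega|\le R^{-\eta}\sqrt p$. Outside $\bar S$, project each block of a standard Gaussian vector onto the ball of radius

$$a=\sqrt{D'}+\sqrt{2\log(2m_0/p)}=O\big(\sqrt{D'\log R}\big).$$

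By (A2), the discarded part has mean square norm at most $p$. These unit vectors therefore form a set of Gaussian width at most

$$\sqrt{pD'}+\sqrt p+aR^{-\eta}\sqrt p=(1+o(1))\sqrt{pD'}.$$

By (A3), (18) fails with probability at most $e^{-c_\eta pd}$ for some $c_\eta>0$, and this event is rare. By averaging, we can fix $G'$ so that (17) and (18) hold for all but a proportion $\frac14e^{-4\lambda}$ of the sets $S$.

Take such an $S$, and let $v$ be in the kernel of the whole matrix. Put

$$\alpha=\tfrac12R^{-8\eta},\qquad\gamma=\tfrac12\alpha\rho^2=\tfrac14R^{-1/2+2\eta}.$$

For $(\omega,c)\in S'$,

$$(1-\alpha)z_\omega+\alpha\,c^Ty_\omega=v_{\omega,c}+\sum_{c'\ne c}\Big(1-\frac\alpha2|c-c'|^2\Big)v_{\omega,c'}.$$

The coefficients in the last sum lie in $[0,1-\gamma]$. Hence

$$|v_{\omega,c}|\le(1-\gamma)\sum_{c'\ne c}|v_{\omega,c'}|+|z_\omega|+\alpha|y_\omega|.\tag{19}$$

Let $\nu$ be the $\ell_1$ norm of $v$ on the leaves outside $\bar S$. By Proposition 1 and (18),

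$$\sum_{\omega\in\bar S}\big(|z_\omega|+\alpha|y_\omega|\big)\le(1-R^{-7\eta}+\alpha R^\eta)\,\nu\le(1-\gamma)\,\nu.$$

Summing (19) over $S'$ shows that the matrix has margin $\gamma$ on $S'$.

The third group of rows controls the remaining components. Since $\log(em'/p)\le3L$, (A4) and (17) give

$$\|v_T\|_1\le\sqrt{|T|}\,|v|\le C_\eta R^{-1/2}(\log R)\,\|v\|_1\le\tfrac\gamma8\|v\|_1.$$

Applying (6) to $S'$, we find

$$\|v_{S^c}\|_1-\|v_S\|_1\ge\tfrac\gamma2\|v\|_1-2\|v_T\|_1\ge\tfrac\gamma4\|v\|_1.$$

The matrix thus has margin $\gamma/4$ on $S$, and Lemma 1 completes the proof of Theorem 2. $\square$

## 8. CONCLUSIONS

The number of observations that (LP) needs has been determined up to absolute constants, over all real matrices, as a function of the dimension, the sparsity $p\ge2$, the length of the list and the failure rate $\varepsilon\le1/2$. The last two quantities enter only through $R$. Multiplying the length of the list by a factor has the same effect as dividing $\Lambda$ by that factor.

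Three limitations remain. The matrices are not explicit. The constant $C$ given by our proof is very large, so no gain is claimed at practical sizes. Theorem 2 leaves a factor of two between its bounds, and we have not closed it.

## 9. APPENDIX

We state here the known results used above. Theorem 1 relies on (A1) to (A3) only.

**(A1) Packings.** In a normed space of dimension $d$, consider a maximal subset of a ball of radius $r$ whose points are at mutual distances at least $\rho$. Every point of the ball is within $\rho$ of this subset. By comparison of volumes, its size is between $(r/\rho)^d$ and $(1+2r/\rho)^d$.

**(A2) Gaussian tails.** If $\Gamma$ is standard Gaussian in $\mathbb R^d$ and $x\ge0$, then $\mathbb P(|\Gamma|>\sqrt d+x)\le e^{-x^2/2}$. Consequently

$$\mathbb E\big(|\Gamma|-\sqrt d-x\big)_+^2\le\int_0^\infty2y\,e^{-(x+y)^2/2}\,dy\le2e^{-x^2/2}.$$

**(A3) Escape through a mesh** (Gordon, 1988); see also (Chandrasekaran, 2012). Let $\mathcal K$ be a closed subset of the unit sphere of $\mathbb R^d$, with Gaussian width $w=\mathbb E\sup_{z\in\mathcal K}\Gamma^Tz$. Let $G$ be a standard Gaussian $(n,d)$ matrix, with $\sqrt{n-1}>w$. Then

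$$\mathbb P(\ker G\cap\mathcal K\ne\emptyset)\le\exp\big(-\tfrac12(\sqrt{n-1}-w)^2\big).$$

**(A4) Almost Euclidean kernels** (Garnaev, 1984). There is an absolute constant $C_1$ with the following property. For $1\le n\le m$, some $(n,m)$ matrix is such that every $v$ in its kernel satisfies

$$|v|\le C_1\sqrt{\frac{\log(em/n)}n}\ \|v\|_1.$$

**(A5) Economical coverings** (Arya, 2023). There is an absolute constant $C_0\ge1$ with the following property. Let $K=-K$ be a convex body in $\mathbb R^d$, and let $0<\delta\le1$. Then $K$ is covered by at most $C_0^d\,\delta^{-(d-1)/2}$ centrally symmetric convex bodies, each of which remains inside $(1+\delta)K$ when dilated by a factor of two about its centre.
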